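\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Pol}{Pol}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\into}{\hookrightarrow}
\newcommand{\gen}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\title{Subgroups of Tractable $\omega$-categorical Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Call a group tractable if one can decide in polynomial time whether a finite system of equations and disequalities without constants has a solution in it. We show that every countable nilpotent group of finite exponent embeds into a tractable $\omega$-categorical group, and that no other group does unless $\mathrm{P}=\mathrm{NP}$. The construction rests on an amalgamation theorem for filtered finite $p$-groups that holds for every prime and every nilpotency class. We also prove that the problem is in P or NP-hard for every $\omega$-categorical group whose theory is NTP$_2$, and hence whenever it is stable, simple, or NIP. This extends the dichotomy of Bodirsky and Quinn-Gregson for abelian groups. The new tractable cases in this dichotomy come from infinite central powers of finite groups.
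\end{abstract}

\maketitle

\section{Introduction}
Over a finite group, systems of equations with constants can be solved in polynomial time if the group is abelian, and the problem is NP-complete otherwise~\cite{GR}. For a possibly infinite group $G$ one can give up the constants and allow disequalities instead. The resulting constraint satisfaction problem $\Csp(G,\neq)$ asks, for given group words $r_1,\dots,r_a,u_1,\dots,u_b$, whether the system
\begin{equation}\label{eq:instance}
r_1=1,\ \dots,\ r_a=1,\qquad u_1\neq 1,\ \dots,\ u_b\neq 1
\end{equation}
has a solution in $G$. We call $G$ \emph{tractable} if this problem is in P.

Bodirsky and Quinn-Gregson~\cite{BQ} studied the problem for $\omega$-categorical algebras. They proved that an $\omega$-categorical abelian group is tractable if it is bi-embeddable with $\Z_n^{(\omega)}$ or with $\Z_n^{(\omega)}\oplus\Z_{2n}$ for some $n$, and that the problem is NP-complete in all other abelian cases. Here $\Z_n^{(\omega)}$ is the direct sum of countably many copies of $\Z_n$. They also classified the $\omega$-categorical semilattices, and showed that the universal one is tractable.

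In both classifications, hardness can always be removed by enlarging the algebra. For example, $\Csp(\Z_3,\neq)$ contains graph $3$-colouring, but $\Z_3$ is a subgroup of the tractable group $\Z_3^{(\omega)}$. This suggests the following question.
\begin{center}
\emph{Which groups are subgroups of tractable $\omega$-categorical groups?}
\end{center}

\subsection{Results}
The border is given by nilpotency.

\begin{theorem}\label{thm:main}
Let $G$ be a countable group.
\begin{enumerate}
\item If $G$ is nilpotent and of finite exponent, then $G$ embeds into an $\omega$-categorical group $H$ such that $\Csp(H,\neq)$ is in P.
\item Otherwise, $\Csp(H,\neq)$ is NP-hard for every $\omega$-categorical group $H$ that contains $G$. (There is no such $H$ if $G$ has infinite exponent.)
\end{enumerate}
\end{theorem}

For the first part we construct, for every prime $p$ and every $d\geq 1$, a tractable model-complete $\omega$-categorical $p$-group $U_{p,d}$ of class $d$. Our algorithm for $U_{p,d}$ takes time $N^{O(d)}$ on inputs of length $N$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor (Corollary~\ref{cor:eth}).

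For $d\geq 2$ the theory of $U_{p,d}$ has the tree property of the second kind, TP$_2$. Our second theorem shows that if $\mathrm{P}\neq\mathrm{NP}$, then this cannot be avoided once the commutator subgroup of $G$ has more than two elements. If $P$ is a group with a central involution $z$, we write $P^{\circ\omega}$ for the central product of countably many copies of $P$ in which the copies of $z$ are identified.

\begin{theorem}\label{thm:ntp}
Let $G$ be an $\omega$-categorical group whose theory is NTP$_2$. Then $\Csp(G,\neq)$ is in P if $G$ has, up to isomorphism, the same finite subgroups as
\[ \Z_n^{(\omega)}\qquad\text{or}\qquad \Z_n^{(\omega)}\times P^{\circ\omega}, \]
where $n\geq1$ and $P$ is a finite group with a central involution $z$ such that $P/\gen z$ is abelian of exponent dividing $n$. Otherwise, $\Csp(G,\neq)$ is NP-hard.
\end{theorem}

Abelian groups are stable, so this extends the abelian dichotomy. The exceptional family $\Z_n^{(\omega)}\oplus\Z_{2n}$ is the case $P=\Z_{2n}$. The dihedral group of order $8$ yields a tractable infinite extraspecial $2$-group. For general $\omega$-categorical structures, in contrast, there is a non-dichotomy result even in the stable case~\cite{BBHS}.

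\subsection{Related work}
Leaving tractability aside, embeddings as in Theorem~\ref{thm:main}(1) were known for class two, by Saracino and Wood~\cite{SW}, and for class $c$ and prime exponent $p>c$, by Maier~\cite{Maier}. The latter case was developed further, building also on work of Baudisch, by d'Elb\'ee, M\"uller, Ramsey, and Siniora~\cite{DMRS1,DMRS2}. We follow them in adding a central series to the signature. They amalgamate Lie algebras and need $p>c$ in order to return to groups. We use group algebras instead, which removes the restrictions on the prime and on the exponent. We are not aware of an earlier proof that every countable nilpotent group of finite exponent embeds into some $\omega$-categorical group.

For finite non-abelian groups, $\Csp(G,\neq)$ is NP-hard already with one disequality~\cite{AG}. Equations with constants over a pair of finite groups are classified as promise problems in~\cite{LZ}; see~\cite{Jamesson} for other finite algebras. Our hardness proof applies to every non-nilpotent group. In particular, it does not depend on Wilson's conjecture that locally nilpotent $\omega$-categorical groups are nilpotent (see~\cite{DT}).

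\subsection{Outline}
Section~\ref{sect:prelim} collects the facts that we need about $\omega$-categorical groups and their polymorphisms. The two parts of Theorem~\ref{thm:main} are proved in Sections~\ref{sect:nil} and~\ref{sect:hard}. Section~\ref{sect:tame} proves Theorem~\ref{thm:ntp} under a weaker, purely algebraic hypothesis. Section~\ref{sect:concl} lists open problems.

\section{$\omega$-categorical Groups and Polymorphisms}\label{sect:prelim}
\textbf{Conventions.} We put $[g,h]=g^{-1}h^{-1}gh$. Longer commutators, of elements or of subgroups, are left-normed. The lower central series is $G=\gamma_1(G)\geq\gamma_2(G)\geq\cdots$. We write $G\into H$ if $G$ embeds into $H$.

A finite or countably infinite structure is \emph{$\omega$-categorical} if its automorphism group has finitely many orbits on $n$-tuples, for every $n$. The \emph{age} of a structure is the class of finitely generated structures that embed into it. The problem $\Csp(G,\neq)$ depends only on the age of $G$. We use the following standard facts; see~\cite{Hodges}.
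\begin{itemize}
\item Reducts and finite direct products of $\omega$-categorical structures are $\omega$-categorical.
\item An $\omega$-categorical group is \emph{uniformly locally finite}: the order of an $n$-generated subgroup is bounded in terms of $n$. So it has finite exponent.
\item A countable group embeds into an $\omega$-categorical group $H$ if all its finitely generated subgroups do.
\item Consider a uniformly locally finite class of finite structures in a finite signature that is closed under substructures and isomorphisms and has the joint embedding and amalgamation properties. Then it is the age of a homogeneous $\omega$-categorical structure with quantifier elimination, its \emph{Fra\"{\i}ss\'e limit}.
\end{itemize}

A \emph{polymorphism} of $(G,\neq)$ is a homomorphism $s\colon G^k\to G$ such that $s(t)\neq s(t')$ whenever $t$ and $t'$ differ in every coordinate. These maps form the clone $\Pol(G,\neq)$. A polymorphism of arity six is \emph{pseudo-Siggers} if there are embeddings $e_1,e_2\colon G\to G$ such that
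\[ e_1 s(x_1,x_2,x_1,x_3,x_2,x_3)=e_2 s(x_2,x_1,x_3,x_1,x_3,x_2)\]
for all $x_1,x_2,x_3\in G$. The next theorem combines results of Barto and Pinsker~\cite{BP} and of Barto, Opr\v sal, and Pinsker~\cite{BOP}, applied to the model companion of $G$ as explained in~\cite[Sections 2 and 3]{BQ}. We will not need the definition of the maps in its first item.

\begin{theorem}\label{thm:BP}
For every $\omega$-categorical group $G$ at least one of the following holds.
\begin{enumerate}
\item $\Pol(G,\neq)$ has a uniformly continuous minor-preserving map to the clone of projections, and $\Csp(G,\neq)$ is NP-hard.
\item There is an $\omega$-categorical group $C$ with the same age as $G$ such that $(C,\neq)$ has a pseudo-Siggers polymorphism.
\end{enumerate}
\end{theorem}

\section{Nilpotent Groups}\label{sect:nil}
Fix a prime $p$ and an integer $d\geq1$.

\subsection{Filtered groups}
\begin{definition}
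A \emph{filtered group} is a group $G$ with subgroups $G=G_1\geq G_2\geq\cdots$ such that $G_{d+1}=1$ and, for all $j,k\geq1$,
\[ [G_j,G_k]\leq G_{j+k}\qquad\text{and}\qquad g^p\in G_{pj}\ \text{ for all } g\in G_j.\]
We view it as a group with unary relations $G_1,\dots,G_d$. So an embedding $f\colon G\to H$ of filtered groups satisfies $f^{-1}(H_j)=G_j$ for all $j$.
\end{definition}

Such series are known as $N_p$-series. Each factor $G_j/G_{j+1}$ is a vector space over $\F_p$.

\begin{example}\label{ex:algebra}
Let $L_1\supseteq L_2\supseteq\cdots$ be subspaces of a finite associative unital $\F_p$-algebra such that $L_jL_k\subseteq L_{j+k}$ and $L_{d+1}=0$. Then the groups $1+L_j$ form a filtered group. This follows from the identities
\begin{equation}\label{eq:identities}
(g-1)(h-1)-(h-1)(g-1)=hg\,([g,h]-1),\qquad (g-1)^p=g^p-1.
\end{equation}
In particular, let $M=M_0\supseteq M_1\supseteq\cdots$ be finite vector spaces over $\F_p$ with $M_{d+1}=0$. Let $L_j$ consist of the linear maps $M\to M$ that send $M_n$ into $M_{n+j}$ for all $n$. We denote the resulting filtered group by $T(M)$. It is a group of block unitriangular matrices. If all the factors $M_n/M_{n+1}$ with $0\leq n\leq d$ are non-zero, then the usual commutator relations for elementary matrices show that $T(M)$ has class $d$, and that its filtration is both its lower and its upper central series.
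\end{example}

Let $G$ be a finite filtered group. Let $E_n\subseteq\F_p[G]$ be the span of all products
\[(g_1-1)\cdots(g_r-1)\quad\text{with } r\geq 0,\ g_l\in G_{j_l},\text{ and } j_1+\dots+j_r\geq n.\]
Then $E_0=\F_p[G]$ and $E_mE_n\subseteq E_{m+n}$.

A \emph{weighted basis} of $G$ is a sequence $b_1,\dots,b_m$ of elements with weights in $\{1,\dots,d\}$ such that the elements of weight $j$ lie in $G_j$ and represent a basis of $G_j/G_{j+1}$. Its \emph{monomials} are the products $(b_1-1)^{e_1}\cdots(b_m-1)^{e_m}$ with $0\leq e_l<p$. The weight of a monomial is the sum of the weights of its factors.

The next lemma goes back to Jennings~\cite{Jennings} and Lazard~\cite{Lazard}. We include the proof because we need it for an arbitrary ordering of the basis.

\begin{lemma}\label{lem:jennings}
For every weighted basis of $G$ and every $n\geq0$, the monomials of weight at least $n$ form a basis of $E_n$. Moreover, if $g\in G_j\setminus G_{j+1}$ then $g-1\notin E_{j+1}$.
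\end{lemma}
\begin{proof}
Consider the graded algebra $\bigoplus_n E_n/E_{n+1}$. Since $gh-1=(g-1)+(h-1)+(g-1)(h-1)$, the map $g\mapsto g-1$ induces a linear map $G_j/G_{j+1}\to E_j/E_{j+1}$. Hence the graded algebra is generated by the classes $\beta_l$ of the elements $b_l-1$, where the degree of $\beta_l$ is the weight of $b_l$. By~\eqref{eq:identities}, each $\beta_k\beta_l-\beta_l\beta_k$ and each $\beta_l^p$ is a linear combination of these generators. So, modulo shorter products, we can reorder any product of generators, and discard it if it contains a $p$-th power. By induction on the length, the monomials of weight $n$ span $E_n/E_{n+1}$.

A non-zero product in the definition of $E_n$ has at least $n/d$ factors, and the augmentation ideal of a finite $p$-group over $\F_p$ is nilpotent. Thus $E_n=0$ for large $n$, and it follows that the monomials of weight at least $n$ span $E_n$. There are $p^m=|G|=\dim E_0$ monomials, so they are linearly independent. Finally, if $g\in G_j\setminus G_{j+1}$, then $g-1$ is congruent modulo $E_{j+1}$ to a non-trivial linear combination of the elements $b_l-1$ of weight $j$.
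\end{proof}

\subsection{Amalgamation}
Higman~\cite{Higman} determined when an amalgam of finite $p$-groups embeds into a finite $p$-group. We need in addition that the length of the filtration does not grow. The proof is a linear version of B.~H.~Neumann's permutational product~\cite{Neumann}.

\begin{proposition}\label{prop:amalgam}
Let $B$ and $C$ be finite filtered groups with a common filtered subgroup $A$. Then $B$ and $C$ have embeddings into some filtered group $T(M)$ that agree on $A$. We may require that $M_n\neq M_{n+1}$ for $0\leq n\leq d$.
\end{proposition}
\begin{proof}
The maps from $A_j/A_{j+1}$ to $B_j/B_{j+1}$ and to $C_j/C_{j+1}$ are injective. So a weighted basis of $A$ extends to weighted bases of $B$ and of $C$. In both we list the elements of $A$ first. The monomials of $B$ are then the products $\alpha\beta$, where $\alpha$ is a monomial of $A$ and $\beta$ is a monomial in the remaining basis elements. Likewise, the monomials of $C$ are products $\alpha\gamma$.

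Let $W$ be the vector space whose basis consists of all triples $(\alpha,\beta,\gamma)$. The weight of a triple is the sum of the weights of its entries. Let $W_n$ be the span of the triples of weight at least $n$.

For fixed $\gamma$, the map $(\alpha,\beta,\gamma)\mapsto\alpha\beta$ identifies a subspace of $W$ with $\F_p[B]$, and $W$ is the direct sum of these subspaces. Let $B$ act on each of them by left multiplication. Let $C$ act on $W$ in the same way, with the roles of $\beta$ and $\gamma$ exchanged. If $a\in A$ and $a\alpha=\sum_{\alpha'}c_{\alpha'}\alpha'$ in $\F_p[A]$, then in both actions $a$ sends $(\alpha,\beta,\gamma)$ to $\sum_{\alpha'}c_{\alpha'}(\alpha',\beta,\gamma)$. So the actions agree on $A$.

By Lemma~\ref{lem:jennings}, we have $(g-1)W_n\subseteq W_{n+j}$ for all $g\in B_j$. If moreover $g\notin B_{j+1}$, then $g-1$ sends the triple $(1,1,1)$ to a vector outside $W_{j+1}$. Put $M:=W/W_{d+1}$, with the induced filtration. Then the action on $M$ maps $B_j\setminus B_{j+1}$ into $T(M)_j\setminus T(M)_{j+1}$ for all $j\leq d$, so it is an embedding of filtered groups. The same holds for $C$.

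For the last statement, add to $M$ one basis vector of each weight $0,\dots,d$, and let $B$ and $C$ fix these vectors.
\end{proof}

\begin{theorem}\label{thm:U}
There is a model-complete $\omega$-categorical group $U_{p,d}$ of class $d$ whose age consists of the finite groups that can be made into filtered groups.
\end{theorem}
\begin{proof}
The class of finite filtered groups is closed under substructures. It is uniformly locally finite, because its members have class at most $d$ and exponent dividing $p^d$. Proposition~\ref{prop:amalgam} gives amalgamation, and with $A=1$ it gives joint embedding. Let $U$ be the Fra\"{\i}ss\'e limit, and let $U_{p,d}$ be its underlying group. This group is $\omega$-categorical and has the required age. It has class $d$ by Example~\ref{ex:algebra}.

As $U$ has quantifier elimination, model-completeness follows once we define $U_j$ and its complement by existential formulas in the language of groups. By Proposition~\ref{prop:amalgam} and homogeneity, every element of $U$ lies in a finite filtered subgroup whose filtration is both its lower and its upper central series. Hence $x\notin U_j$ if and only if $[x,y_1,\dots,y_{d+1-j}]\neq1$ for some $y_1,\dots,y_{d+1-j}$. It also follows that $U_j=\gamma_j(U)$. This is a union of existentially definable sets, and by $\omega$-categoricity finitely many of them suffice.
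\end{proof}

\subsection{The algorithm}
Consider a system~\eqref{eq:instance} in the variables $x_1,\dots,x_m$. Let $R$ be the algebra of polynomials over $\F_p$ in non-commuting indeterminates $t_1,\dots,t_m$, modulo all terms of degree greater than $d$. For a group word $w$, let $\widehat w\in R$ be its Magnus expansion, that is, its value under $x_l\mapsto 1+t_l$.
\begin{enumerate}
\item Compute the two-sided ideal $I$ of $R$ generated by $\widehat r_1-1,\dots,\widehat r_a-1$.
\item Accept if and only if none of $\widehat u_1-1,\dots,\widehat u_b-1$ lies in $I$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
This algorithm solves $\Csp(U_{p,d},\neq)$ in time $N^{O(d)}$.
\end{theorem}
\begin{proof}
The dimension of $R$ is at most $(m+1)^d$. The ideal $I$ is spanned by the elements $\mu(\widehat r_l-1)\nu$, where $\mu$ and $\nu$ are products of at most $d$ indeterminates. So Gaussian elimination gives the time bound.

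Suppose that the algorithm accepts. Let $J\supseteq I$ be the ideal generated by $t_1,\dots,t_m$. Example~\ref{ex:algebra}, with $L_j=(J^j+I)/I$, makes $1+J/I$ a finite filtered group. The images of the elements $1+t_l$ solve the system in this group, and the group embeds into $U_{p,d}$.

Conversely, let $g=(g_1,\dots,g_m)$ be a solution in $U_{p,d}$. Its entries lie in a finite filtered group $G$. The assignment $t_l\mapsto g_l-1$ defines an algebra homomorphism $R\to\F_p[G]/E_{d+1}$, which sends $\widehat w$ to the class of $w(g)$. This homomorphism vanishes on $I$. By Lemma~\ref{lem:jennings} it does not vanish on $\widehat u_l-1$, since $u_l(g)\neq1$. So the algorithm accepts.
\end{proof}

\begin{remark}
For a model-complete $\omega$-categorical algebra, adding finitely many constants does not change the complexity of the problem~\cite[Section 1.1]{BQ}. So the problem for $U_{p,d}$ stays in P if we allow coefficients from a fixed finite subgroup, even a non-abelian one.
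\end{remark}

\subsection{The embedding}
For every finite $p$-group $G$, the \emph{Zassenhaus series}
\[ D_n(G)=\prod_{jp^k\geq n}\gamma_j(G)^{p^k} \]
satisfies $[D_m,D_n]\leq D_{m+n}$ and $D_n^p\leq D_{pn}$; see~\cite[Chapter 11]{DDMS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
The group $G$ is locally finite, and it is a direct product of non-trivial $p$-groups for finitely many primes $p$. Suppose that the factor for $p$ has class $c$ and exponent $p^e$, and put $d(p):=cp^{e-1}$. If $jp^k>d(p)$, then $j>c$ or $k\geq e$. So every finite subgroup $F$ of this factor satisfies $D_{d(p)+1}(F)=1$ and embeds into $U_{p,d(p)}$. Therefore the whole factor embeds, and $G$ embeds into the $\omega$-categorical group $H:=\prod_p U_{p,d(p)}$.

The age of each $U_{p,d}$ is closed under direct products. Hence a system is solvable in $H$ if and only if each of its disequalities, together with all its equations, is solvable in one of the factors of $H$. By Theorem~\ref{thm:alg} we can test this in polynomial time.
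\end{proof}

\section{Non-nilpotent Groups}\label{sect:hard}
Nested commutators are a standard way to simulate conjunctions in a finite group; see~\cite{GR,Kompatscher}. To use them in a group about which nothing else is known, we express by a small number of equations that certain normal closures commute. The splitting of variables in~\eqref{eq:split} is modelled on the decomposition of a polymorphism into commuting endomorphisms in~\cite[Section 4]{BQ}.

\begin{proposition}\label{prop:clique}
From a graph $\Gamma$ with $n$ vertices and an integer $k\geq2$ one can compute, in time polynomial in $kn$, a system $\Phi$ of $O(k^3n^3)$ equations of bounded length and one disequality such that:
\begin{enumerate}
\item if $\Gamma$ has a $k$-clique, then $\Phi$ is solvable in every group $G$ with $\gamma_k(G)\neq1$;
\item if $\Gamma$ has no $k$-clique, then $\Phi$ is not solvable in any group.
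\end{enumerate}
\end{proposition}
\begin{proof}
Let $X$ consist of variables $x_{j,v}$, for $1\leq j\leq k$ and vertices $v$ of $\Gamma$. Say that $x_{j,v}$ and $x_{l,w}$ \emph{conflict} if $j\neq l$ and the vertices $v,w$ are equal or non-adjacent. For all $x,y\in X$ take two further variables $a_{x,y}$ and $b_{x,y}$. The equations of $\Phi$ are
\begin{align}
y&=a_{x,y}\,b_{x,y} &&\text{for all } x,y\in X,\label{eq:split}\\
[a_{x,y},b_{x,y'}]&=1 &&\text{for all } x,y,y'\in X,\label{eq:commute}\\
b_{x,x}&=1 &&\text{for all } x\in X,\label{eq:self}\\
a_{x,y}&=1 &&\text{whenever $x$ and $y$ conflict}.\label{eq:conflict}
\end{align}
The disequality is
\begin{equation}\label{eq:diseq}
\Big[\prod_v x_{1,v},\ \prod_v x_{2,v},\ \dots,\ \prod_v x_{k,v}\Big]\neq1,
\end{equation}
where the products are taken in a fixed order. We write it with $O(kn)$ auxiliary variables and equations for the partial products and partial commutators.

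(1) Let $v_1,\dots,v_k$ be a clique. As $\gamma_k(G)\neq1$, there are $g_1,\dots,g_k\in G$ with $[g_1,\dots,g_k]\neq1$. Call the variables $x_{j,v_j}$ \emph{chosen}. Put $x_{j,v_j}:=g_j$, and give all other variables in $X$ the value $1$. Put $(a_{x,y},b_{x,y}):=(y,1)$ if $x$ is chosen, and $(a_{x,y},b_{x,y}):=(1,y)$ otherwise. Then~\eqref{eq:split}, \eqref{eq:commute}, \eqref{eq:self}, and~\eqref{eq:diseq} hold by construction. So does~\eqref{eq:conflict}, because no two chosen variables conflict.

(2) Take a solution of the equations in some group, and identify the variables with their values. Let $H:=\gen X$, and let $N_x$ be the normal closure of $x\in X$ in $H$.

\textbf{Claim.} If $x$ and $y$ conflict, then $[N_x,N_y]=1$.

Let $A:=\gen{a_{x,y'}:y'\in X}$ and $B:=\gen{b_{x,y'}:y'\in X}$. By~\eqref{eq:commute} these groups commute, so both are normal in $AB$. By~\eqref{eq:split} we have $H\leq AB$, and hence $H$ normalises $A$ and $B$. Now $x\in A$ by~\eqref{eq:self}, and $y\in B$ by~\eqref{eq:conflict}. Thus $N_x\leq A$ and $N_y\leq B$, which proves the claim.

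For normal subgroups we have $[KL,M]=[K,M][L,M]$ and $[K,L]=[L,K]\leq K\cap L$. So the left-hand side of~\eqref{eq:diseq} lies in the product of the groups
\[ [N_{x_{1,v_1}},\dots,N_{x_{k,v_k}}], \]
taken over all tuples $(v_1,\dots,v_k)$ of vertices. As there is no $k$-clique, for every tuple there are $j<l$ such that $x_{j,v_j}$ and $x_{l,v_l}$ conflict. The commutator of the first $l-1$ groups is contained in $N_{x_{j,v_j}}$, so by the claim the commutator of the first $l$ groups is trivial. Hence~\eqref{eq:diseq} fails.
\end{proof}

As the clique problem is NP-hard, we obtain the following.

\begin{corollary}\label{cor:hard}
$\Csp(H,\neq)$ is NP-hard for every non-nilpotent group $H$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
If $H$ is $\omega$-categorical and contains $G$, then $G$ has finite exponent. So $G$ is not nilpotent, and neither is $H$. Now apply Corollary~\ref{cor:hard}.
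\end{proof}

The Exponential Time Hypothesis (ETH) implies that, for some $\varepsilon>0$, $3$-colourability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\varepsilon\nu})$~\cite{IPZ}. We combine this with the standard reduction from colouring to the clique problem.

\begin{corollary}\label{cor:eth}
Assume ETH. There is an absolute constant $C$ such that if $\Csp(G,\neq)$ can be solved in time $O(N^t)$, where $t\geq1$, then the group $G$ is nilpotent of class at most $Ct$.
\end{corollary}
\begin{proof}
Fix $k\geq2$ with $\gamma_k(G)\neq1$. Given a graph with $\nu$ vertices, divide them into $k$ parts of size at most $\lceil\nu/k\rceil$. Let the vertices of $\Gamma$ be the proper $3$-colourings of single parts. Join two colourings of different parts if their union is proper. Then $\Gamma$ has $n=O(3^{\nu/k})$ vertices, and it has a $k$-clique if and only if the given graph is $3$-colourable. The system of Proposition~\ref{prop:clique} can be written down in time $O(n^4)$. So $3$-colourability can be decided in time $3^{4t\nu/k}\nu^{O(1)}$, which forces $k\leq 4t\log_2(3)/\varepsilon$.
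\end{proof}

\section{Groups with Bounded Non-abelian Powers}\label{sect:tame}
We say that $G$ has \emph{bounded non-abelian powers} if there is no non-abelian group $K$ such that $K^k\into G$ for all $k$. This property depends only on the age of $G$, since we may take $K$ to be $2$-generated. It holds, for instance, if the commutator subgroup of $G$ is finite.

A formula $\phi(x;y)$ has TP$_2$ if some model of the theory contains tuples $c_{j,l}$, for $j,l\in\omega$, with two properties. For each $j$ the formulas $\phi(x;c_{j,l})$, $l\in\omega$, are pairwise inconsistent. For each $f\colon\omega\to\omega$ the set $\{\phi(x;c_{j,f(j)}):j\in\omega\}$ is consistent. A theory is NTP$_2$ if no formula has TP$_2$. Stable, simple, and NIP theories are NTP$_2$.

\begin{lemma}\label{lem:ntp}
A group whose theory is NTP$_2$ has bounded non-abelian powers.
\end{lemma}
\begin{proof}
Suppose that $a,b\in K$ do not commute and that $K^{m\times m}\into G$ for all $m$. Let $a_j$ have entry $a$ throughout row $j$, and let $b_{j,l}$ have entry $b$ at position $(j,l)$; all other entries are $1$. For fixed $j$, the equations $[x,a_j]=[b_{j,l},a_j]$ have distinct right-hand sides, so they are pairwise inconsistent. For any function $f$, the element $\prod_j b_{j,f(j)}$ satisfies all the equations with $l=f(j)$. By compactness, the formula $[x,y_1]=y_2$ has TP$_2$.
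\end{proof}

\subsection{Pseudo-Siggers polymorphisms and central products}
Let $z$ be a central involution of $G$. We write $\overline G:=G/\gen z$. The \emph{central power} $G^{\circ k}$ is the quotient of $G^k$ by the group of tuples in $\gen z^k$ whose product is $1$. The common image of the copies of $z$ is again called $z$. The group $G^{\circ\omega}$ is the union of the chain $G^{\circ1}\leq G^{\circ2}\leq\cdots$.

It is shown in~\cite[Section 5.1]{BQ} that a pseudo-Siggers polymorphism yields $G^2\into G$ or $G\times\overline G\into G$. We need to know that in the second case central powers embed as well.

\begin{proposition}\label{prop:siggers}
Suppose that $(G,\neq)$ has a pseudo-Siggers polymorphism $s$ and that $G^2$ does not embed into $G$. Then $G$ has a central involution $z$ such that $G^{\circ k}\times\overline G^{\,k}\into G$ for all $k\geq1$.
\end{proposition}
\begin{proof}
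Index the six arguments of $s$ by the pairs $(j,l)$ of distinct elements of $\{1,2,3\}$. For $t\in G^3$, let $\lambda(t)$ and $\rho(t)$ be the tuples whose entries at $(j,l)$ are $t_j$ and $t_l$, respectively. The pseudo-Siggers identity then reads $e_1s\lambda=e_2s\rho$. So the homomorphisms $s\lambda$ and $s\rho$ have the same kernel $L\leq G^3$.

If $t,t'\in L$, then $s\lambda(t)=s\rho(t')$, and hence $t_j=t'_l$ for some $j\neq l$. Taking $t'=1$ shows that $t$ has a trivial entry, and taking $t'=t$ shows that $t$ has two equal entries. Thus
\begin{equation}\label{eq:shape}
\text{every element of $L$ is a permutation of some $(x,1,1)$ or $(x,x,1)$.}
\end{equation}
We first find $z$ such that $G^{\circ2}\into G$ and $G\times\overline G\into G$.

\textbf{Case 1.} Some coordinate, say the third, is trivial on all of $L$. The restrictions of $s\lambda$ to $G\times1\times G$ and to $1\times G\times G$ are not injective. So $L$ contains elements $(z,1,1)$ and $(1,z',1)$ with $z,z'\neq1$. For any such elements, \eqref{eq:shape} applied to their product gives $z=z'$. So $z$ is unique, and as $L$ is a normal subgroup, $z$ is a central involution. If $(x,x,1)\in L$, then $(xz,x,1)\in L$, and~\eqref{eq:shape} gives $x\in\gen z$. Hence $L=\gen z\times\gen z\times1$, and $G\times\overline G^{\,2}\into G$.

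Neither $s\lambda(1,1,z)$ nor $s\rho(1,1,z)$ is trivial. So there are an argument $(3,l)$ and an argument $(j,3)$ such that $s$ is non-trivial on the tuple with $z$ in that argument and $1$ elsewhere. Restricting $s$ to these two arguments gives a homomorphism $\varphi\colon G^2\to G$ with $\varphi(z,1)\neq1$ and $\varphi(1,z)\neq1$. The kernel of
\[ G^2\to G\times\overline G^{\,2},\qquad (x,y)\mapsto(\varphi(x,y),\overline x,\overline y), \]
is contained in $\gen{(z,z)}$. It is not trivial, because $G^2$ does not embed into $G$. Hence $G^{\circ2}\into G$.

\textbf{Case 2.} No coordinate is trivial on all of $L$. A group is not the union of two proper subgroups, so for any two coordinates some element of $L$ is non-trivial in both. By~\eqref{eq:shape}, $L$ contains elements $(z,z,1)$, $(1,z',z')$, and $(z'',1,z'')$ with $z,z',z''\neq1$. It contains no element with exactly one non-trivial entry, since multiplying such an element by one of these three would contradict~\eqref{eq:shape}.

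For any choice of the three elements, \eqref{eq:shape} applied to $(z,zz',z')$ gives $zz'=1$ and $z=z'$. Likewise $z=z''$. Thus
\[ L=\{(1,1,1),(z,z,1),(1,z,z),(z,1,z)\}, \]
and $z$ is a central involution because $L$ is normal. The homomorphisms $(x,y)\mapsto s\lambda(x,y,1)$ and $(x,y)\mapsto s\lambda(x,y,y)$ have kernels $\gen{(z,z)}$ and $1\times\gen z$. They induce the two required embeddings.

In both cases, iteration gives $G\times\overline G^{\,k}\into G$ for all $k$. Every embedding $e\colon G\to G$ fixes $z$. Otherwise $x\mapsto(\overline{e(x)},\overline x)$ would embed $G$ into $\overline G^{\,2}$, and we would get $G^2\into G\times\overline G^{\,2}\into G$. It follows that the embedding $G^{\circ2}\into G$ sends $z$ to $z$. So it can be iterated to give $G^{\circ k}\into G$, and therefore $G^{\circ k}\times\overline G^{\,k}\into G$.
\end{proof}

\subsection{Equations over central powers}
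Let $Q$ be a group with a central involution $z$ such that $\overline Q$ is abelian. Fix words $w_1,\dots,w_r$ in $m$ variables, and put
\[ S(Q):=\{g\in Q^m: w_1(g),\dots,w_r(g)\in\gen z\}. \]
This is a subgroup of $Q^m$, since it is the preimage of the solution group of a homogeneous linear system over $\overline Q$. Define $\delta\colon S(Q)\to\F_2^r$ by $w_j(g)=z^{\delta(g)_j}$.

\begin{lemma}\label{lem:quadratic}
\leavevmode
\begin{enumerate}
\item For $g_1,\dots,g_t\in S(Q)$, the vector $\delta(g_1\cdots g_t)$ lies in the span of the vectors $\delta(g_j)$ and $\delta(g_jg_l)$, $j<l$.
\item The set $\delta(S(Q^{\circ\omega}))$ is the span of $\delta(S(Q))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) All commutators in $Q$ lie in $\gen z$, so the commutator map is multiplicative in each argument. Let $g,h\in S(Q)$. Moving the entries of $g$ to the left in $w_j(gh)$ yields $w_j(g)w_j(h)$ times a product of commutators, each between an entry of $g$ and an entry of $h$. The form of this product depends only on $w_j$. Hence $\beta(g,h):=\delta(gh)-\delta(g)-\delta(h)$ is a homomorphism in each argument. By induction on $t$,
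\[ \delta(g_1\cdots g_t)=\sum_j\delta(g_j)+\sum_{j<l}\beta(g_j,g_l). \]

(2) An $m$-tuple over $Q^{\circ k}$ is represented by $k$ tuples $g_1,\dots,g_k\in Q^m$. It lies in $S(Q^{\circ k})$ if and only if every $g_j$ lies in $S(Q)$. In that case its image under $\delta$ is $\sum_j\delta(g_j)$.
\end{proof}

The following algorithm begins like the one in~\cite{BQ} for $\Z_n^{(\omega)}\oplus\Z_{2n}$. Its second step has to deal with quadratic conditions, and Lemma~\ref{lem:quadratic} turns them into linear ones.

\begin{proposition}\label{prop:central-alg}
Let $P$ be a finite group with a central involution $z$ such that $\overline P$ is abelian of exponent dividing $n$. Then $\Z_n^{(\omega)}$ and $H:=\Z_n^{(\omega)}\times P^{\circ\omega}$ are tractable.
\end{proposition}
\begin{proof}
Generators for the solution group of a homogeneous linear system over a fixed finite abelian group can be computed in polynomial time. Given a system~\eqref{eq:instance}, call $u_l$ \emph{critical} if it vanishes on every solution of the equations in $\Z_n$. We can find the critical words in polynomial time. The equations and all non-critical disequalities have a common solution in $\Z_n^{(\omega)}$, with one coordinate for each disequality. So the system is solvable in $\Z_n^{(\omega)}$ if and only if no word is critical.

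The group $H/\gen z$ is abelian of exponent dividing $n$. Hence a critical word takes a value in $\gen z$ on every solution of the equations in $H$. It follows that~\eqref{eq:instance} is solvable in $H$ if and only if the system
\[ r_1=\dots=r_a=1,\qquad u_l=z\ \text{ for all critical } u_l \]
is solvable in $P^{\circ\omega}$.

Let $w_1,\dots,w_r$ be the words in this last system. We have to decide whether a given vector lies in $\delta(S(P^{\circ\omega}))$. Compute a generating set $Y$ of the finite group $S(P)$, by lifting generators of the solution group over $\overline P$ and adding generators of $\gen z^m$. By Lemma~\ref{lem:quadratic}, the set $\delta(S(P^{\circ\omega}))$ is the span of the vectors $\delta(g)$ and $\delta(gh)$ with $g,h\in Y$. Membership in this span can be tested by Gaussian elimination.
\end{proof}

\subsection{The classification}
Together with Lemma~\ref{lem:ntp} and Proposition~\ref{prop:central-alg}, the next theorem proves Theorem~\ref{thm:ntp}.

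\begin{theorem}\label{thm:class}
Let $G$ be an $\omega$-categorical group with bounded non-abelian powers. Then at least one of the following holds.
\begin{enumerate}
\item $\Pol(G,\neq)$ has a uniformly continuous minor-preserving map to the clone of projections, and $\Csp(G,\neq)$ is NP-hard.
\item $G$ has the same age as $\Z_n^{(\omega)}$ or as $\Z_n^{(\omega)}\times P^{\circ\omega}$, with $n$ and $P$ as in Proposition~\ref{prop:central-alg}, and $\Csp(G,\neq)$ is in P.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (1) fails. By Theorem~\ref{thm:BP} we may assume that $(G,\neq)$ has a pseudo-Siggers polymorphism. If $G^2\into G$, then all finite powers of $G$ embed into $G$. So $G$ is abelian, and it has the same age as $\Z_n^{(\omega)}$, where $n$ is its exponent.

Otherwise, let $z$ be as in Proposition~\ref{prop:siggers}. All finite powers of $\overline G$ embed into $G$, so $\overline G$ is abelian. Let $n$ be its exponent. Up to isomorphisms fixing $z$, there are only finitely many subgroups $\gen{z,x,y}$ with $x,y\in G$. Choose a finite subgroup $P\leq G$ that contains one of each type. By Proposition~\ref{prop:siggers} we have $\Z_n^k\times P^{\circ k}\into G$ for all $k$.

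It remains to embed every finite subgroup $Q\leq G$ into $\Z_n^{(\omega)}\times P^{\circ\omega}$. We may assume that $z\in Q$. Since $\overline Q\into\Z_n^{(\omega)}$, it suffices to find a homomorphism $Q\to P^{\circ\omega}$ that sends $z$ to $z$.

Take a variable $x_q$ for each $q\in Q$. Define $S$ and $\delta$ with respect to the words $x_qx_{q'}x_{qq'}^{-1}$, for $q,q'\in Q$, followed by the word $x_z$. The homomorphisms that we are looking for are the tuples in $S(P^{\circ\omega})$ that $\delta$ maps to $(0,\dots,0,1)$. The tuple $g:=(q)_{q\in Q}$ lies in $S(Q)$, and $\delta(g)=(0,\dots,0,1)$.

Write $\overline Q=\gen{\overline c_1}\times\dots\times\gen{\overline c_t}$ with $c_j\in Q$, and let $\pi_j$ be the projection to the $j$-th factor. Let $g_j$ be a tuple whose entry at $q$ is a power of $c_j$ with image $\pi_j(\overline q)$. As $\pi_j$ is a homomorphism, $g_j\in S(Q)$. We have $g=g_0g_1\cdots g_t$ for a tuple $g_0\in S(Q)$ with entries in $\gen z$.

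Each of the tuples $g_j$ and $g_jg_l$ has all its entries in one subgroup of the form $\gen{z,x,y}$. By the choice of $P$, its image under $\delta$ lies in $\delta(S(P))$. The two parts of Lemma~\ref{lem:quadratic} now give $\delta(g)\in\delta(S(P^{\circ\omega}))$, as required.

In both cases $\Csp(G,\neq)$ is in P by Proposition~\ref{prop:central-alg}.
\end{proof}

All the groups in (2) occur. They are $\omega$-categorical by a theorem of Apps on central powers of finite groups of class two~\cite{Apps}, and their commutator subgroups have order at most two.

\begin{example}
Let $D$ be the dihedral group of order $8$. Then $\Z_2^k\times D^{\circ k}\into D^{\circ 2k}$, so the infinite extraspecial $2$-group $D^{\circ\omega}$ has the same age as $\Z_2^{(\omega)}\times D^{\circ\omega}$ and is tractable. For odd $p$, an $\omega$-categorical extraspecial $p$-group has a commutator subgroup of order $p$. So its problem is NP-hard by Theorem~\ref{thm:class}, although it embeds into the tractable group $U_{p,p}$.
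\end{example}

\begin{corollary}
If $G$ is a non-abelian $\omega$-categorical group whose theory is NIP, then $\Csp(G,\neq)$ is NP-hard.
\end{corollary}
\begin{proof}
Otherwise, by Theorem~\ref{thm:ntp}, $G$ contains $P^{\circ k}$ for all $k$, where $P$ has non-commuting elements $a$ and $b$. Let $a_j$ and $b_j$ be their copies in the $j$-th factor. For $J\subseteq\{1,\dots,k\}$, the element $\prod_{j\in J}a_j$ commutes with $b_l$ if and only if $l\notin J$. So the formula $[x,y]=1$ has the independence property.
\end{proof}

\section{Conclusion and Future Work}\label{sect:concl}
If $\mathrm{P}\neq\mathrm{NP}$, then every tractable $\omega$-categorical group embeds into a finite product of groups $U_{p,d}$, and these products are themselves tractable. In this sense they play the role that the groups $\Z_n^{(\omega)}$ play in the abelian case. We leave the following questions open.
\begin{itemize}
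\item Which varieties are generated by tractable $\omega$-categorical groups? Our embedding can increase both the class and the exponent. For instance, is there a tractable $\omega$-categorical metabelian group of class $4$ and prime exponent $p\geq5$?
\item Does $\Pol(G,\neq)$ have a uniformly continuous minor-preserving map to the clone of projections for every non-nilpotent $\omega$-categorical group $G$? The reduction in Section~\ref{sect:hard} does not provide such a map.
\item Does every finite nilpotent associative ring embed into an $\omega$-categorical associative ring $R$ such that $\Csp(R,\neq)$ is in P? Proposition~\ref{prop:amalgam} uses that a group algebra is a free module over the algebra of a subgroup, and we know no substitute for this in rings.
\end{itemize}

\end{document}
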